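# Global Nash Equilibrium in Non-convex Multi-player Games: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu, He, Hong, Rutkowski and Tao studied non-convex games in which each payoff is a convex function of quadratic terms. Their main theorem says that a solution to an associated variational inequality (VI) is a global Nash equilibrium (NE) whenever it satisfies a duality relation. We prove this theorem in three lines, from the tangent inequality for a convex function and the expansion of a quadratic polynomial. The argument uses no conjugate function, dual problem or saddle point. It also shows that the cost of a unilateral deviation grows at least quadratically. As a complement, we give a counterexample to the accompanying convergence claims for the conjugate-based ordinary differential equation (ODE), and prove convergence under an additional stability condition.

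## 1 Introduction

Adversarial training, sensor localization and resource allocation all involve several agents whose objectives depend on one another's decisions. In many such models, player $i$ minimizes a payoff

$$J_i(x_i,\boldsymbol x_{-i})=\Psi_i(\Lambda_i(x_i,\boldsymbol x_{-i})),$$

where $\Psi_i$ is convex and the components of $\Lambda_i$ are quadratic in $x_i$. The composition need not be convex, so a player may gain by leaving a stationary point. One therefore needs a test that recognizes a global NE.

Chen et al. [1, Theorem 1] obtained such a test from canonical duality theory. Their proof attaches a complementary function to each player through a Legendre transformation, relates its stationary points to those of the game, and establishes a saddle inequality.

We instead subtract the two payoffs that the definition of NE compares. The tangent plane of $\Psi_i$ bounds their difference from below by a quadratic polynomial in the deviation. The hypotheses say directly that both terms of this polynomial are nonnegative.

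The contributions are as follows.

- **Existence condition.** We prove [1, Theorem 1] under its original hypotheses, with a stronger conclusion and no auxiliary lemma.
- **Conjugate-based ODE.** We show that the convergence assertions in [1, Theorems 2–4] are false as stated. For the ODE, we give a short convergence proof under an added hypothesis. The proof of the existence condition is independent of this part.

Section 2 reviews earlier work, and Section 3 describes the game. Section 4 contains the entire proof of the main theorem. Section 5 treats the dynamics, Section 6 compares the proofs, and Section 7 concludes. Theorem numbers in [1] refer to its January 2023 arXiv version.

## 2 Related Work

**Canonical duality in games.** The approach of [1] was applied to sensor localization in [2], [3], and to games with coupling constraints in [4]. These works retain the complementary function. For instance, the proof of [2, Theorem 2] again passes through a correspondence of stationary points and a saddle inequality.

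**The same structure in optimization.** For one objective, the criterion belongs to Gao's canonical duality theory [5]. The closest and shortest earlier argument that we know is due to Zălinescu [6, Proposition 2], for minimization over $\mathbb R^n$. It combines convexity of the complementary function with the Fenchel–Young inequality and its equality case. Our proof can be viewed as that argument with the conjugate cancelled out. Bounding an objective below by a convex function that touches it at the candidate is the classical idea behind Lagrangian sufficiency, and we claim no novelty for it. Related global optimality conditions for convex composite problems appear in [7].

**Dynamics in games.** Joint monotonicity conditions for gradient play go back to Rosen [8], and cycling is a familiar obstruction to convergence [9]. In Section 5 we use the variational stability condition of [10] and the Fenchel coupling of [11]. Exponential rates for related mirror dynamics are proved in [12].

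## 3 Preliminaries on Game Theory

We keep the model of [1]. Player $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\Omega_i\subseteq\mathbb R^n$. Write $\boldsymbol x=(x_i,\boldsymbol x_{-i})\in\boldsymbol\Omega=\prod_i\Omega_i$ for the action profile. Player $i$ faces the problem

$$\min_{x_i\in\Omega_i}J_i(x_i,\boldsymbol x_{-i}),\qquad J_i=\Psi_i\circ\Lambda_i. \tag{1}$$

The map $\Lambda_i$ takes values in $\Theta_i\subseteq\mathbb R^{q_i}$. Each component $\Lambda_{i,k}$ is a polynomial of degree at most two in $x_i$, with constant Hessian $\nabla^2_{x_i}\Lambda_{i,k}$. The function $\Psi_i:\Theta_i\to\mathbb R$ is convex and differentiable. Its gradient maps $\Theta_i$ one-to-one onto a set $\Theta_i^*$, and the inverse map is written $\nabla\Psi_i^*$.

**Example 1 (sensor localization).** The payoff $\sum_j(\|x_i-x_j\|^2-d_{i,j})^2$ has this form, with $\Psi_i(\xi)=\|\xi\|^2$ and $\Lambda_{i,j}=\|x_i-x_j\|^2-d_{i,j}$.

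**Definition 1 (global Nash equilibrium).** A profile $\boldsymbol x^\Diamond\in\boldsymbol\Omega$ is a global NE of (1) if $J_i(x_i,\boldsymbol x_{-i}^\Diamond)\ge J_i(\boldsymbol x^\Diamond)$ for every $i\in\mathcal I$ and every $x_i\in\Omega_i$.

## 4 Existence Condition of Global NE

We proceed in two steps:

i) recall the VI in which the condition is expressed;

ii) state and prove the condition.

**Step 1: Variational inequality**

For $\sigma_i\in\mathbb R^{q_i}$, denote the gradient and the Hessian of $\sigma_i^T\Lambda_i$ with respect to $x_i$ by

$$G_i(\boldsymbol x,\sigma_i)=\sum_{k=1}^{q_i}[\sigma_i]_k\nabla_{x_i}\Lambda_{i,k}(\boldsymbol x),\qquad P_i(\sigma_i)=\sum_{k=1}^{q_i}[\sigma_i]_k\nabla^2_{x_i}\Lambda_{i,k}.$$

Fix $\kappa_x>0$, and put

$$\mathscr E_i^+=\{\sigma_i\in\Theta_i^*:P_i(\sigma_i)\succeq\kappa_xI_n\},\qquad \boldsymbol\Xi=\boldsymbol\Omega\times\prod_{i}\mathscr E_i^+.$$

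For $\boldsymbol z=(\boldsymbol x,\boldsymbol\sigma)\in\boldsymbol\Xi$, let

$$F(\boldsymbol z)=\Big(\big(G_i(\boldsymbol x,\sigma_i)\big)_{i\in\mathcal I},\ \big(\nabla\Psi_i^*(\sigma_i)-\Lambda_i(\boldsymbol x)\big)_{i\in\mathcal I}\Big).$$

A point $\boldsymbol z^\Diamond\in\boldsymbol\Xi$ solves $\operatorname{VI}(\boldsymbol\Xi,F)$ if

$$(\boldsymbol z-\boldsymbol z^\Diamond)^TF(\boldsymbol z^\Diamond)\ge0\qquad\text{for all }\boldsymbol z\in\boldsymbol\Xi. \tag{2}$$

**Step 2: Existence condition**

The first conclusion below is [1, Theorem 1].

**Theorem 1.** *Let $\boldsymbol z^\Diamond=(\boldsymbol x^\Diamond,\boldsymbol\sigma^\Diamond)$ solve $\operatorname{VI}(\boldsymbol\Xi,F)$ and satisfy the duality relation*

$$\sigma_i^\Diamond=\nabla\Psi_i(\Lambda_i(\boldsymbol x^\Diamond)),\qquad i\in\mathcal I. \tag{3}$$

*Then $\boldsymbol x^\Diamond$ is a global NE of (1). Moreover, for all $i\in\mathcal I$ and $x_i\in\Omega_i$,*

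$$J_i(x_i,\boldsymbol x_{-i}^\Diamond)-J_i(\boldsymbol x^\Diamond)\ge\frac{\kappa_x}{2}\|x_i-x_i^\Diamond\|^2.$$

**Proof.** Fix $i$ and $x_i\in\Omega_i$. With $\boldsymbol x=(x_i,\boldsymbol x_{-i}^\Diamond)$ and $h=x_i-x_i^\Diamond$,

$$
\begin{aligned}
J_i(\boldsymbol x)-J_i(\boldsymbol x^\Diamond)
&\ge\sigma_i^{\Diamond T}\big(\Lambda_i(\boldsymbol x)-\Lambda_i(\boldsymbol x^\Diamond)\big)\\
&=h^TG_i(\boldsymbol x^\Diamond,\sigma_i^\Diamond)+\tfrac12h^TP_i(\sigma_i^\Diamond)h\\
&\ge\tfrac12\kappa_x\|h\|^2.
\end{aligned}
\tag{4}
$$

The first line holds because the convex function $\Psi_i$ lies above its tangent plane at $\Lambda_i(\boldsymbol x^\Diamond)$, whose slope is $\sigma_i^\Diamond$ by (3). The second line expands a quadratic polynomial about $x_i^\Diamond$. For the third, (2) at $\boldsymbol z=(\boldsymbol x,\boldsymbol\sigma^\Diamond)$ reads $h^TG_i(\boldsymbol x^\Diamond,\sigma_i^\Diamond)\ge0$, and $\sigma_i^\Diamond\in\mathscr E_i^+$ gives $P_i(\sigma_i^\Diamond)\succeq\kappa_xI_n$. $\square$

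**Remark 1.** The proof never evaluates the second block of $F$. It uses neither the injectivity of $\nabla\Psi_i$ nor the compactness or convexity of $\Omega_i$. It also remains valid for $\kappa_x=0$.

**Remark 2.** The statement in [1] speaks of "the" global NE. Uniqueness is not proved there and does not hold. Take $N=2$, $\Omega_i=[-1,1]$, $\kappa_x=1$, $\Psi_i(\xi)=\xi^2/2$ on $\mathbb R$, and $\Lambda_i=1+(x_1-x_2)^2/2$. Every point with $x_1=x_2$ and $\sigma_1=\sigma_2=1$ is a zero of $F$ satisfying (3), and hence gives a global NE.

## 5 Approaching Global NE via Conjugate-based ODE

The second line of (4) requires that only one player moves. This is all that the definition of NE asks for. Along a trajectory all players move together, and we now examine what this means for the dynamics in [1].

### 5.1 ODE Formulation

Let $H(\boldsymbol z)=\sum_i(\phi_i(x_i)+\varphi_i(\sigma_i))$ be a generating function that is $m$-strongly convex on $\boldsymbol\Xi$, with $m>0$, and has an $L$-Lipschitz gradient. For nonempty closed convex $\boldsymbol\Xi$, put

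$$H^*(\boldsymbol w)=\max_{\boldsymbol z\in\boldsymbol\Xi}\{\boldsymbol w^T\boldsymbol z-H(\boldsymbol z)\},$$

and let $Q(\boldsymbol w)$ be the maximizer. In this notation, the ODE and Algorithm 1 of [1] are

$$\dot{\boldsymbol w}=-F(\boldsymbol z)+\nabla H(\boldsymbol z)-\boldsymbol w,\qquad \boldsymbol z=Q(\boldsymbol w), \tag{5}$$

$$\boldsymbol z^{k+1}=Q\big(\nabla H(\boldsymbol z^k)-\alpha_kF(\boldsymbol z^k)\big). \tag{6}$$

### 5.2 Convergence Analysis

Theorem 2 of [1] asserts that (5) converges whenever all $\mathscr E_i^+$ are nonempty. Theorem 3 asserts an exponential rate if the maps $\nabla\Psi_i$ are also Lipschitz. Theorem 4 asserts that (6), with specified step sizes, converges to a VI solution if all $\mathscr E_i^+$ are nonempty and the maps $\nabla\Psi_i^*$ are strongly monotone. One example contradicts all three.

**Example 2 (periodic orbit).** Let $N=n=2$, let $\Omega_i$ be the closed disc of radius $2$ about the origin, and let $R$ be the counterclockwise rotation by $\pi/2$. For $c=\pm\frac12$, take $\Theta_i=\mathbb R$ and

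$$\Psi_i(\xi)=\tfrac12\xi^2,\qquad \Lambda_i(\boldsymbol x)=\tfrac12\|x_i-(I+R)x_{3-i}\|^2+c.$$

Choose $\kappa_x=\frac14$ and $H=\frac12\|\cdot\|^2$. Then $\mathscr E_i^+=[\frac14,\infty)$, both $\nabla\Psi_i$ and $\nabla\Psi_i^*$ are the identity, and $Q$ is the Euclidean projection. All the hypotheses above hold. At a symmetric point $\boldsymbol z=(u,u,s,s)$,

$$G_i=-sRu,\qquad \Lambda_i=\tfrac12\|u\|^2+c.$$

Put $u(t)=\sqrt{2-2c}\,(\cos t,\sin t)$ and $\boldsymbol w(t)=(u(t),u(t),1,1)$. This curve lies in $\boldsymbol\Xi$, so $\boldsymbol z=\boldsymbol w$, and

$$\dot{\boldsymbol w}=(Ru,Ru,0,0)=-F(\boldsymbol z).$$

It is therefore a nonconstant periodic solution of (5).

Now start (6) on this orbit, with any step sizes. The iterates keep the form $(u^k,u^k,s^k,s^k)$, and $u^{k+1}$ is the projection of $u^k+\alpha_ks^kRu^k$ onto the disc. Since $Ru^k\perp u^k$, the norm $\|u^k\|$ never decreases. Any limit thus has the form $(u,u,s,s)$ with $u\ne0$ and $s\ge\frac14$. Such a point violates (2), because replacing $x_1=u$ by $Ru$ gives

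$$(Ru-u)^T(-sRu)=-s\|u\|^2<0.$$

For $c=-\frac12$ the payoffs are non-convex. For $c=\frac12$ the point $(0,0,\frac12,\frac12)$ satisfies the hypotheses of Theorem 1. Convergence can thus fail even when the existence condition holds.

**Remark 3.** The gap in the proof of [1, Theorem 2] is the use of convexity in $x_i$ to compare $\sigma_i^T\Lambda_i$ at two profiles that also differ in $\boldsymbol x_{-i}$. The sets $\mathscr E_i^+$ do not control this coupling.

Convergence of the ODE is restored by a hypothesis on all players jointly.

**Theorem 2.** *Let $\boldsymbol\Xi$ be closed and convex, let $F$ be continuous, and let $\boldsymbol z^\Diamond$ solve $\operatorname{VI}(\boldsymbol\Xi,F)$. For a solution of (5) on $[0,\infty)$, define*

$$g(\boldsymbol z)=(\boldsymbol z-\boldsymbol z^\Diamond)^TF(\boldsymbol z),\qquad V(t)=H^*(\boldsymbol w(t))-\boldsymbol w(t)^T\boldsymbol z^\Diamond+H(\boldsymbol z^\Diamond).$$

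*(a) If $g>0$ on $\boldsymbol\Xi\setminus\{\boldsymbol z^\Diamond\}$, then $\boldsymbol z(t)\to\boldsymbol z^\Diamond$ and $\boldsymbol w(t)$ converges.*

*(b) If $g(\boldsymbol z)\ge\kappa\|\boldsymbol z-\boldsymbol z^\Diamond\|^2$ on $\boldsymbol\Xi$ for some $\kappa>0$, then*

$$\|\boldsymbol z(t)-\boldsymbol z^\Diamond\|^2\le\frac{2V(0)}{m}\exp\big(-\min\{1,2\kappa/L\}\,t\big).$$

The proof splits $V$ into two nonnegative terms. The stability hypothesis controls one, and the damping in (5) controls the other. Details are in the Supplementary Materials. The hypothesis of (b) holds, for instance, when $F$ is $\kappa$-strongly monotone. In both cases, Theorem 1 identifies the limit as a global NE if it satisfies (3).

## 6 Discussions

The earlier proofs work with the complementary function $\Gamma_i=\sigma_i^T\Lambda_i-\Psi_i^*(\sigma_i)$. The table lists the tools that each proof uses. For [6], we count only the part that establishes primal optimality.

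| Tool | [1], [2] | [6] (one objective) | Proof of Theorem 1 |
|---|---|---|---|
| Conjugate function and its duality identities | yes | yes | no |
| Complementary function | yes | yes | no |
| Normal cones and transfer of stationary points | yes | no | no |
| Concavity in $\sigma_i$ and a saddle inequality | yes | no | no |

These tools can be dropped because the multiplier stays fixed at $\sigma_i^\Diamond$ when a player deviates. The term $\Psi_i^*(\sigma_i^\Diamond)$ is then a constant that cancels from the comparison, and the behavior of $\Gamma_i$ in $\sigma_i$ is irrelevant. What remains is (4), which uses the convexity of $\Psi_i$, the duality relation, the quadratic structure, the VI and the Hessian bound once each.

## 7 Conclusions and Future Directions

We have proved the existence condition of [1] at full strength by one direct estimate, which also quantifies the loss from a deviation. We have shown that convergence of the associated ODE needs a further hypothesis, and have proved it under variational stability. The rate for potential games in [1, Theorem 5] is not considered here. A natural next question is which checkable bounds on the coupling between players imply variational stability.

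## Supplementary Materials

### S.1 Proof of Theorem 2

The conjugate of a proper, lower semicontinuous, strongly convex function is continuously differentiable, and its gradient is the maximizer in its definition [13, Propositions 11.3 and 12.60]. Thus $\nabla H^*=Q$.

Substituting $H^*(\boldsymbol w)=\boldsymbol w^T\boldsymbol z-H(\boldsymbol z)$ gives $V=D+E$, where

$$D=H(\boldsymbol z^\Diamond)-H(\boldsymbol z)-\nabla H(\boldsymbol z)^T(\boldsymbol z^\Diamond-\boldsymbol z),\qquad E=(\boldsymbol w-\nabla H(\boldsymbol z))^T(\boldsymbol z-\boldsymbol z^\Diamond).$$

The optimality condition for $\boldsymbol z=Q(\boldsymbol w)$ gives $E\ge0$, and the assumptions on $H$ give

$$\tfrac m2\|\boldsymbol z-\boldsymbol z^\Diamond\|^2\le D\le\tfrac L2\|\boldsymbol z-\boldsymbol z^\Diamond\|^2. \tag{s.1}$$

Along (5),

$$\dot V=(\boldsymbol z-\boldsymbol z^\Diamond)^T\dot{\boldsymbol w}=-g(\boldsymbol z)-E. \tag{s.2}$$

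(a) By (s.2), $V$ is nonincreasing. By (s.1), $\boldsymbol z(t)$ therefore stays in a compact subset of $\boldsymbol\Xi$.

Suppose that $V(t)\ge2\varepsilon>0$ for all $t$. At each time, either $E\ge\varepsilon$ or $D\ge\varepsilon$. In the second case $\|\boldsymbol z-\boldsymbol z^\Diamond\|^2\ge2\varepsilon/L$, so continuity and compactness give $g(\boldsymbol z)\ge\delta$ for some $\delta>0$ independent of $t$. Hence $\dot V\le-\min\{\varepsilon,\delta\}$ for all $t$, contradicting $V\ge0$.

Thus $V\to0$ and $\boldsymbol z(t)\to\boldsymbol z^\Diamond$. It follows that $\dot{\boldsymbol w}+\boldsymbol w\to\nabla H(\boldsymbol z^\Diamond)-F(\boldsymbol z^\Diamond)$. By variation of constants, $\boldsymbol w(t)$ has the same limit.

(b) By (s.1), $g(\boldsymbol z)\ge(2\kappa/L)D$. Then (s.2) yields $\dot V\le-\min\{1,2\kappa/L\}V$. Integrating and using $V\ge\frac m2\|\boldsymbol z-\boldsymbol z^\Diamond\|^2$ proves the bound. $\square$
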